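\documentclass[12pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bf #1.}}{\hfill$\Box$\medskip}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A few gradient steps find adversarial examples on every neural network with Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes proved that one gradient step fools a two-layer network with random weights. We allow arbitrary weights and an arbitrary architecture, and keep only the input $x\sim\cN(0,\mI_d)$ random. Suppose that the network has mean squared gradient $L^2$ and that the target class, taken with unit margin, has probability $p$. We give an attack with $k$ steps, each a batch of $O(L^2)$ gradients at noisy copies of $x$, which moves $x$ by $O(1)=O(\|x\|/\sqrt d)$ and reaches the target class with probability $\P(\mathrm{Poisson}(\log(1/p))\le k)-\epsilon$. The constants depend only on $k$ and $\epsilon$. For balanced classes, one step changes $69\%$ of the labels and three steps change $98\%$. The Poisson probability is exactly optimal for every $k$, and the order $L^2$ is optimal for $L\le\sqrt d$. With $O(\log L)$ steps we also match the Gaussian isoperimetric bound at every radius.
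\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be a locally Lipschitz function, for instance a trained neural network of any width, depth and architecture. The input is $x\sim\cN(0,\mI_d)$, so that $\|x\|\approx\sqrt d$, and its label is $\sign(f(x))$. An attacker looks for a short vector $\delta$ such that $f(x+\delta)<0$. We assume only that, for some $p\in(0,1)$ and $L\ge1$,
\begin{equation}\label{eq:ass}
\P(f(x)\le-1)\ge p \qquad\text{and}\qquad \E\|\nabla f(x)\|^2\le L^2 .
\end{equation}
The threshold $-1$ fixes the scale of $f$, so $L$ is the typical size of the gradient in units of the margin. Section \ref{sec:other} treats other input distributions: the sphere, generative models, and log-concave measures.

A {\em $k$-step attack} is a randomized algorithm which receives $x$, works in $k$ rounds, and outputs $\delta$. In each round it chooses a batch of points all at once, and is told $f$ and $\nabla f$ at those points. Each point counts as one {\em evaluation}. In our attacks the points are noisy copies of the input, as in the usual remedy for masked gradients \cite{ACW}, and $\delta$ is a linear combination of the gradients received. The gradient at $x$ alone cannot be enough in this generality, since $f$ may be constant near $x$. All probabilities are over $x$ and the randomness of the attack, and $C$ denotes an absolute constant.

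Our main result identifies the worst-case success probability of $k$ gradient steps. It is
\[
\Pi_k(p)=\P\big(\mathrm{Poisson}(\log(1/p))\le k\big)=p\sum_{i=0}^k\frac{\log^i(1/p)}{i!}.
\]

\begin{theorem}\label{thm:steps}
Let $k\ge1$, $\epsilon\in(0,1/2]$ and $p\ge\epsilon$. There is a $k$-step attack with at most $(k/\epsilon)^{Ck}L^2$ evaluations such that, for every $f$ satisfying \eqref{eq:ass}, with probability at least $\Pi_k(p)-\epsilon$,
\[
f(x+\delta)<0\qquad\text{and}\qquad\|\delta\|\le C\sqrt{k\log(k/\epsilon)} .
\]
\end{theorem}

Nothing in this statement depends on the dimension or on the size of the network. If both $f$ and $-f$ satisfy \eqref{eq:ass}, then by targeting the class opposite to that of $x$ one changes the label with probability at least $2\Pi_k(p)-1-2\epsilon$. As $p\to1/2$ and $\epsilon\to0$, this tends to $\log2\approx0.693$ for a single step, to $0.933$ for two steps, and to $0.989$ for three. The next theorem shows that $\Pi_k(p)$ cannot be improved, even with far larger batches and perturbations.

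\begin{theorem}\label{thm:stepslower}
For every $k\ge1$ and $p,\epsilon\in(0,1)$ there are $c,L_0>0$ with the following property. Let $d\ge L\ge L_0$. For every $k$-step attack with at most $\exp(L^c)$ evaluations, there is an $L$-Lipschitz ReLU network $f$ satisfying \eqref{eq:ass} such that
\[
\P\big(f(x+\delta)<0\text{ and }\|\delta\|\le L^c\big)\le\Pi_k(p)+\epsilon .
\]
\end{theorem}

In the worst case, then, $k+1$ steps with $O(L^2)$ evaluations are strictly stronger than $k$ steps with $\exp(L^c)$ evaluations. With logarithmically many steps we also obtain the best possible radius. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density.

\begin{theorem}\label{thm:iso}
Let $r>0$, $\epsilon\in(0,1/2]$ and $p\ge\epsilon$. There is an attack with at most $\epsilon^{-C}\log(2L)$ steps and $\epsilon^{-C}L^2$ evaluations, whose output always satisfies $\|\delta\|\le r$, such that for every $f$ satisfying \eqref{eq:ass},
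\[
\P(f(x+\delta)<0)\ge\Phi\big(\Phi^{-1}(p)+r\big)-\epsilon .
\]
\end{theorem}

On the affine function $f(x)=L(x_1-\Phi^{-1}(p))-1$, no attack of radius $r$ succeeds with probability above $\Phi(\Phi^{-1}(p)+r+1/L)$. So no network resists this attack noticeably better than a linear classifier resists an attacker who knows its weights. Finally, the factor $L^2$ in Theorems \ref{thm:steps} and \ref{thm:iso} is necessary.

\begin{theorem}\label{thm:evals}
There is an absolute constant $c>0$ with the following property. Let $L\le\sqrt d$, $r\ge1$ and $1\le q\le cL^2/r^2$. For every attack with $q$ evaluations, in any number of steps, there is an $L$-Lipschitz ReLU network $f$ of size $\mathrm{poly}(d)$ such that $f$ and $-f$ satisfy \eqref{eq:ass} with $p=1/10$, and
\[
\P\big(\sign(f(x+\delta))\ne\sign(f(x))\text{ and }\|\delta\|\le r\big)\le0.01 .
\]
\end{theorem}

Our attacks almost surely avoid the points where $f$ is not differentiable. In the two lower bounds we specify the gradient returned at such points. We have not optimized the dependence on $\epsilon$, and our batch sizes are not meant to be practical.

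\subsection{Related works}
Adversarial examples were reported in \cite{Szegedy}. One-step attacks were introduced in \cite{GSS}, where their success was attributed to approximate linearity. Trained networks that resist one step but not several were observed in \cite{Madry}.

For networks with random weights the linear explanation has been proved. Daniely and Schacham \cite{DS} treated ReLU networks of decreasing widths. Bubeck, Cherapanamjeri, Gidel and Tachet des Combes \cite{BCGT}, whose paper is our starting point, showed that one step of length $O(1)$ suffices on two-layer networks of subexponential width. Later work covers constant depth \cite{BBC}, unrestricted widths and general activations \cite{MW}, and convolutional networks \cite{Dan,DM}. For trained networks there are results in the lazy regime \cite{WUMA}, and for specific data and training procedures, see for example \cite{VYS,FVBS}. The gap between one-step and multi-step attacks is raised in \cite{BCGT}, and the case of trained networks in \cite{BBC}. Our upper bounds hold whatever the training procedure, and Theorems \ref{thm:steps} and \ref{thm:stepslower} determine the worst-case gap. They do not say which networks a given procedure will produce.

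For arbitrary classifiers, the {\em existence} of adversarial examples follows from isoperimetry \cite{Gilmer,FFF,MDM}. In particular $\Phi(\Phi^{-1}(p)+r)$ is the bound of Borell and Sudakov--Tsirelson \cite{Borell,ST}. Montanari and Wu \cite{MW} point out that this argument leaves unexplained why the examples are so easy to find. The closest earlier work on finding them is on computational concentration of measure, developed for product spaces in \cite{MM,EMM}. For the Gaussian measure, Beigi, Etesami, Mahmoody and Najafi \cite{BEMN} move most points into any set of measure $p$, over a distance $O(\sqrt{\log(1/p)})$, with $\mathrm{poly}(d/p)$ membership queries. They need no regularity assumption, but they process the $d$ coordinates one after the other. Here the number of evaluations is free of $d$, and the number of rounds can be one. Lower bounds for attacks that see only labels appear in \cite{GU}.

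We borrow several ideas. Lemma \ref{lem:lin} is a discrete, sampled form of the Clark--Ocone formula. Martingale proofs of Gaussian isoperimetry and of related inequalities \cite{CHL,BM,Eldan} lie behind Theorem \ref{thm:iso}, and steering a Doob martingale is also the basis of \cite{MM,EMM}. Restarting a process from its record level is the multilevel splitting method of rare event simulation \cite{CG}, where the Poisson law is well known \cite{GHM}. Our contribution to that scheme is to simulate an independent restart with one batch of gradients and a displacement $O(1)$. The lower bounds follow the pattern of Nemirovski's constructions \cite{Nem}, in which hidden pieces are uncovered one at a time, and Theorem \ref{thm:stepslower} uses set systems with small overlaps in the spirit of \cite{NW}.

\subsection{The landscape of an arbitrary network}\label{sec:landscape}
This subsection is informal. Replace $f$ by the bounded loss
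\[
h=\min(1,\max(0,-f)).
\]
Then $h>0$ exactly where $f<0$, and \eqref{eq:ass} gives $\E h(x)\ge p$ and $\E\|\nabla h(x)\|^2\le L^2$. For now, think of $h$ as the indicator of the target class.

A random network is close to linear around $x$. An arbitrary network is not, but it is linear {\em one scale at a time}. Write $x=B_1$ for a Brownian motion $B$, and let $M_t$ be the conditional expectation of $h(B_1)$ at time $t$. It\^o's formula gives
\[
dM_t=g_t\cdot dB_t,\qquad g_t=\E_Z\nabla h\big(B_t+\sqrt{1-t}\,Z\big),\qquad Z\sim\cN(0,\mI_d).
\]
An attacker who knows $x$ can draw the path $B$, and can then estimate all the vectors $g_t$ from a single batch of gradients.

At each time only one of the $d$ coordinates of $dB_t$ affects the label, the one along $g_t$. Replace that coordinate by fresh noise. The result is another Brownian motion $B'$, and $\E\|B'_1-B_1\|^2\le2$. The gradients along $B'$ may be unrelated to those along $B$, so we cannot predict $h(B_1')$. However, the noise which drove $M$ has been removed from $B'$. The martingales $M$ and $M'$ are therefore orthogonal, and the labels of $B_1$ and $B'_1$ are {\em independent}. As far as the label is concerned, a step of length $O(1)$ is as good as a fresh input at distance $\sqrt{2d}$.

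One can do better by keeping the best part of a failed path, and resampling only after the time at which $M$ was largest. A continuous martingale which starts from $\ell$ and ends in $\{0,1\}$ reaches $\ell'\in(\ell,1]$ with probability $\ell/\ell'$. So each attempt adds a standard exponential variable to the logarithm of the record. The original path and $k$ restarts must together gain $\log(1/p)$, and this has probability $\Pi_k(p)$.

\subsection{Proof strategy}
Section \ref{sec:lin} replaces the Brownian motion by $O(\log L)$ geometrically decreasing scales. Fine scales need fewer samples, so that $O(L^2)$ gradients suffice in total. The time of a maximum is not a stopping time. In Section \ref{sec:steps} we therefore round the records to a finite grid, and bound the probability of each sequence of records with a product of orthogonal martingales. Section \ref{sec:stepslower} constructs a class defined by many constraints, such that $x$ violates a Poisson number of them and each step exposes only one violation. Section \ref{sec:iso} changes variables so that the target class looks like a half-space, and then shifts the Gaussian. Section \ref{sec:evals} approximates a linear function of $L^2$ hidden coordinates by a network whose gradient shows one coordinate at a time.

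\subsection{Linearization across scales}\label{sec:lin}
Fix $\kappa\in(0,1/4]$ and set
\[
\sigma_j=(1-\kappa^2)^{j/2},\qquad J=\lceil2\kappa^{-2}\log(L/\kappa)\rceil,\qquad\tau_j=\kappa\sigma_{j-1}\ \ (1\le j\le J),\qquad\tau_{J+1}=\sigma_J .
\]
Then $\sum_{i>j}\tau_i^2=\sigma_j^2$, $\sigma_J\le\kappa/L$ and $\sum_{j\ge0}\sigma_j\le2/\kappa^2$. Let $n_j=\lceil\sigma_{j-1}L^2/\kappa^2\rceil$. Draw once and for all independent standard Gaussian vectors $Z=(Z_{j,i})_{j\le J,\,i\le n_j}$.

A {\em path} is a sequence $G=(G_1,\dots,G_{J+1})$ in $\R^d$. We write $Y_j=\sum_{i\le j}\tau_iG_i$ and call $Y_{J+1}$ the {\em endpoint}. A random path is {\em standard} if the $G_j$ are i.i.d.\ $\cN(0,\mI_d)$ and independent of $Z$. The attacker obtains a standard path with endpoint $x$ by drawing an independent standard path $H$ and setting $G_j=H_j+\tau_j(x-\sum_i\tau_iH_i)$.

For any path and $j\le J$ define
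\begin{equation}\label{eq:c}
c_j=\mathrm{Proj}\Big(\frac{\tau_j}{n_j}\sum_{i=1}^{n_j}\nabla h(Y_{j-1}+\sigma_{j-1}Z_{j,i})\Big),
\end{equation}
where $\mathrm{Proj}$ is the projection on the centered ball of radius $\kappa$. Put $c_{J+1}=0$. The vector $c_j$ depends only on $Z$ and $G_1,\dots,G_{j-1}$. For a given path, all the $c_j$ are computed from one batch of at most $J+2L^2/\kappa^4\le3L^2/\kappa^4$ evaluations.

In the next two lemmas $G$ is a standard path with endpoint $x$, $\cF_j$ is generated by $Z,G_1,\dots,G_j$, and $M_j=\E[h(x)\mid\cF_j]$. Thus $M_0=\E h(x)\ge p$ and $M_{J+1}=h(x)$. We write $\Delta M_j=M_j-M_{j-1}$.

\begin{lemma}\label{lem:lin}
One has $\sum_{j=1}^{J+1}\E(\Delta M_j-c_j\cdot G_j)^2\le4\kappa^2$ and $\sum_j\E\|c_j\|^2\le1$.
\end{lemma}

\begin{proof}
Let $U\sim\cN(0,\mI_d)$ and $h_j(y)=\E h(y+\sigma_jU)$, so that $M_j=h_j(Y_j)$ for $j\le J$. For $1\le j\le J+1$ put
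\[
b_j=\kappa\sigma_{j-1}\nabla h_{j-1}(Y_{j-1})=\kappa\,\E_U\big[h(Y_{j-1}+\sigma_{j-1}U)\,U\big].
\]
Since $h$ takes values in $[0,1]$, we have $\|b_j\|\le\kappa/2$. For $j\le J$, Gaussian integration by parts gives $\E[\Delta M_j\,G_j\mid\cF_{j-1}]=b_j$. Hence
\begin{equation}\label{eq:pyth}
\E(\Delta M_j-c_j\cdot G_j)^2=\E(\Delta M_j)^2-\E\|b_j\|^2+\E\|c_j-b_j\|^2 .
\end{equation}
The Gaussian Poincar\'e inequality in the variable $G_j$ gives
\[
\E(\Delta M_j)^2\le\tau_j^2\,\E\|\nabla h_j(Y_j)\|^2=\frac{\E\|b_{j+1}\|^2}{1-\kappa^2}.
\]
Let $S=\sum_{j\le J}\E(\Delta M_j)^2\le\Var\,h(x)\le1/4$. Summing the last display we get $(1-\kappa^2)S\le\sum_{j\le J}\E\|b_j\|^2+\kappa^2/4$, and so $S-\sum_{j\le J}\E\|b_j\|^2\le\kappa^2/2$.

Given the path, the vector inside the projection in \eqref{eq:c} is an average of $n_j$ independent vectors with mean $b_j$. The projection can only bring it closer to $b_j$. Each evaluation point is marginally standard Gaussian, so
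\[
\sum_{j\le J}\E\|c_j-b_j\|^2\le\sum_{j\le J}\frac{\tau_j^2L^2}{n_j}\le\kappa^4\sum_{j\le J}\sigma_{j-1}\le2\kappa^2 .
\]
Thus \eqref{eq:pyth} sums to at most $5\kappa^2/2$. By the Poincar\'e inequality again, $\E(\Delta M_{J+1})^2\le\sigma_J^2L^2\le\kappa^2$. This proves the first claim. The second follows from the triangle inequality, since $(\sum_j\E(c_j\cdot G_j)^2)^{1/2}\le1/2+2\kappa\le1$.
\end{proof}

Both attacks maintain a score whose increments are close to $c_j\cdot G_j$. The next lemma says that such a score can be trusted.

\begin{lemma}\label{lem:score}
Let $T\le J$ be a stopping time, and let $(N_j)$ be a martingale with $N_0=p$ and
\[
\sum_j\E\big[\one\{j\le T\}(\Delta N_j-c_j\cdot G_j)^2\big]\le\alpha^2 .
\]
Let $\beta\ge0$, and let $A\in\cF_T$ be an event on which $T=J$ or $N_T\ge1-\beta$. Then
\[
\E\big[\min(N_T,1)\,\one_A\,\one\{f(x)\ge0\}\big]\le\alpha+\beta+4\kappa .
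\]
\end{lemma}

\begin{proof}
Let $D=(N_T-N_0)-(M_T-M_0)$. Lemma \ref{lem:lin} and the orthogonality of martingale increments give $\E|D|\le\alpha+2\kappa$. Since $M_0\ge N_0$, we have $N_T\le M_T+|D|$. Recall that $f(x)\ge0$ means $h(x)=0$. On $A\cap\{N_T\ge1-\beta\}$,
\[
\P(h(x)=0\mid\cF_T)\le1-M_T\le\beta+|D| .
\]
On the rest of $A$ we have $T=J$, and therefore $N_T\one\{h(x)=0\}\le|D|+|\Delta M_{J+1}|$. Add the two contributions and use $\E|\Delta M_{J+1}|\le2\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:steps}}\label{sec:steps}
We may assume $p\le1-\epsilon$, since otherwise $\delta=0$ works. Set
\[
m=\Big\lceil\frac{4k\log(1/p)}{\epsilon}\Big\rceil,\qquad\rho=1-p^{1/m},\qquad\eta=\frac{\epsilon p\rho}{8(k+1)},\qquad\kappa=\frac{\epsilon\eta^2}{24(m+1)^k}.
\]
Then $m\le5k/\epsilon^2$ and $\epsilon/(16k)\le\rho\le\epsilon/(4k)$, so that $1/\kappa\le(k/\epsilon)^{Ck}$. Define the levels $\ell_i=p^{1-i/m}$ for $0\le i\le m$.

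The {\em score} of a path is given by $N_0=p$ and, for $1\le j\le J$,
\[
N_j=N_{j-1}+\one\{\eta<N_{j-1}<1\}\,\mathrm{clip}(c_j\cdot G_j),
\]
where $\mathrm{clip}$ is the projection on $[-\eta,\eta]$. The score is nonnegative. For a standard path it is a martingale, by symmetry of $G_j$. We say that the path {\em survives} if $N_J>\eta$, and that it {\em dies} otherwise. The score of a path that dies never reaches $\ell_m=1$. The {\em height} of such a path is the largest $i\in\{0,\dots,m-1\}$ with $\max_jN_j\ge\ell_i$.

To {\em restart a path from level $i$}, let $T$ be the first $j$ with $N_j\ge\ell_i$, or $T=\infty$ if there is none. Let $e_j=c_j/\|c_j\|$, with $e_j=0$ if $c_j=0$. Draw fresh independent $\xi_j\sim\cN(0,1)$ and set
\begin{equation}\label{eq:restart}
G_j'=G_j+\one\{j>T\}\,(\xi_j-e_j\cdot G_j)\,e_j .
\end{equation}

\paragraph{The attack.} Begin with a standard path whose endpoint is $x$, and repeat the following at most $k$ times. Compute the vectors $c_j$ of the current path with one batch. If the path survives, stop. If it dies, restart it from its height. At the end, output the endpoint of the current path as $x+\delta$. This takes at most $3kL^2/\kappa^4$ evaluations.

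\medskip
For the analysis, fix integers $0\le i_0\le\dots\le i_k\le m-1$. Let $G^0$ be the initial path. For $t<k$, let $G^{t+1}$ be the restart of $G^t$ from level $i_t$, made with the variables $\xi^t_j$ that the attack uses in its restart number $t+1$. Write $N^t$ and $e^t_j$ for the score and directions of $G^t$, and $T_t$ for the first time that $N^t\ge\ell_{i_t}$. The paths $G^t$ and $G^{t+1}$ agree up to time $T_t$, so $T_0\le\dots\le T_k$. In this section $\cF_j$ is generated by $Z$ and by all $G^0_i,\xi_i^t$ with $i\le j$. The directions $e_j^t$ and the events $\{T_t<j\}$ are $\cF_{j-1}$-measurable.

\begin{lemma}\label{lem:indep}
Condition on $\cF_{j-1}$, and let $s$ be the number of $t<k$ with $T_t<j$. Then each $G^t_j$ is standard Gaussian, and
\[
e^0_j\cdot G^0_j,\quad\dots,\quad e^{s-1}_j\cdot G^{s-1}_j,\quad G^k_j
\]
are independent. In particular each $G^t$ is a standard path.
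\end{lemma}

\begin{proof}
Resampling a standard Gaussian vector along a fixed direction produces a standard Gaussian vector which is independent of the discarded coordinate. By induction on $t\le s$, the vector $G^t_j$ is standard and $e^0_j\cdot G^0_j,\dots,e^{t-1}_j\cdot G^{t-1}_j,G^t_j$ are independent. Finally $G^s_j=\dots=G^k_j$.
\end{proof}

\begin{lemma}\label{lem:die}
The probability that, for every $t\le k$, the path $G^t$ dies with height $i_t$ is at most
\[
(1-\rho)^{i_k}(\rho+\eta/p)^{k+1}.
\]
\end{lemma}

\begin{proof}
Let $S_t\ge T_t$ be the first time that $N^t\ge\ell_{i_t+1}$. Define
\[
A_j=N^k_{j\wedge T_k},\qquad B^t_j=\ell_{i_t+1}-\ell_{i_t}+\eta-\big(N^t_{j\wedge S_t}-N^t_{j\wedge T_t}\big)\qquad(0\le t\le k).
\]
These processes are bounded. They are nonnegative, because scores are nonnegative and move by at most $\eta$ at a time.

Condition on $\cF_{j-1}$. All the increments at time $j$ are centered. For $t<k$, the process $B^t$ moves only if $T_t<j$, and its increment is then a function of $e^t_j\cdot G^t_j$. At most one of $A$ and $B^k$ can move, according to whether $T_k\ge j$ or $T_k<j$, and its increment is a function of $G^k_j$. By Lemma \ref{lem:indep} the increments are independent. Hence $A_j\prod_{t=0}^kB^t_j$ is a nonnegative martingale.

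On the event in the statement we have $T_t\le J$, $S_t=\infty$ and $N^t_J\le\eta$ for every $t$. There $A_J\ge\ell_{i_k}$ and $B^t_J\ge\ell_{i_t+1}$. By Markov's inequality the event has probability at most
\[
\frac{p}{\ell_{i_k}}\prod_{t=0}^k\frac{\ell_{i_t+1}-\ell_{i_t}+\eta}{\ell_{i_t+1}}\le(1-\rho)^{i_k}(\rho+\eta/p)^{k+1}.
\]
\end{proof}

\begin{lemma}\label{lem:good}
Let $x^t$ be the endpoint of $G^t$. For every $t\le k$ and $R>0$,
\[
\P\big(G^t\text{ survives and }f(x^t)\ge0\big)\le\frac{6\kappa}{\eta^2},\qquad\P(\|x^t-x\|>R)\le2^{k/2}e^{-R^2/16}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:score} to the standard path $G^t$. Take for $T$ the minimum of $J$ and the exit time of the score from $(\eta,1)$, for $A$ the event of survival, and $\beta=0$. Since $(u-\mathrm{clip}(u))^2\le u^4/\eta^2$ and $\sum_j3\E\|c_j\|^4\le3\kappa^2$, we can take $\alpha=2\kappa/\eta$. On $A$ we have $\min(N_T,1)>\eta$, and the first bound follows.

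Given $\cF_{j-1}$, the vector $G^t_j-G^0_j$ is a centered Gaussian in the span of $e_j^0,\dots,e_j^{t-1}$. It is a difference of two standard Gaussian vectors, so its covariance is at most $4\mI_d$. If $U\sim\cN(0,\Sigma)$, where $\Sigma\preceq v\mI_d$ has rank at most $k$, then for $a>v$ and $y\in\R^d$,
\[
\E\, e^{\|y+U\|^2/(2a)}=\det(\mI_d-\Sigma/a)^{-1/2}\,e^{y^\top(a\mI_d-\Sigma)^{-1}y/2}\le\Big(\frac a{a-v}\Big)^{k/2}e^{\|y\|^2/(2(a-v))}.
\]
Put $D_j=\sum_{i\le j}\tau_i(G^t_i-G^0_i)$ and $a_j=4+4\sum_{i\le j}\tau_i^2$. The display shows that $a_j^{-k/2}e^{\|D_j\|^2/(2a_j)}$ is a supermartingale. Comparing $j=0$ with $j=J+1$ gives $\E\,e^{\|x^t-x\|^2/16}\le2^{k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
Suppose that the final path of the attack dies. Then the attack has made $k$ restarts and all its $k+1$ paths have died. Their heights $i_0,\dots,i_k$ are nondecreasing, and the paths coincide with the $G^0,\dots,G^k$ built from this sequence. There are $\binom{i+k}{k}$ nondecreasing sequences with $i_k=i$. By Lemma \ref{lem:die}, the final path dies with probability at most
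\[
\Big(1+\frac{\eta}{p\rho}\Big)^{k+1}\ \sum_{i=0}^{m-1}\binom{i+k}{k}(1-\rho)^i\rho^{k+1}.
\]
The first factor is at most $1+\epsilon/4$. The sum is the probability of at least $k+1$ successes in $m+k$ independent trials with success probability $\rho$. One such trial has the law of $\min(1,\mathrm{Poisson}(\log(1/p)/m))$. So the number of successes in the first $m$ trials is dominated by $\mathrm{Poisson}(\log(1/p))$. The last $k$ trials contain a success with probability at most $k\rho\le\epsilon/4$. Hence the final path dies with probability at most $1-\Pi_k(p)+\epsilon/2$.

The final path is always one of the paths $G^t$ indexed by $t\le k$ and $(i_0,\dots,i_{t-1})$. There are at most $(m+1)^k$ of them. Apply Lemma \ref{lem:good} to each, with $R^2=16\log(4(2m+2)^k/\epsilon)\le Ck\log(k/\epsilon)$. Outside an event of probability $\epsilon/2$, all their endpoints are within distance $R$ of $x$, and $f<0$ at the endpoint of each one that survives.
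\end{proof}

\section{Proof of Theorem \ref{thm:stepslower}}\label{sec:stepslower}
Choose $p'\in(p,1)$ close to $p$, and then a large integer $m$, so that
\begin{equation}\label{eq:bin}
\P\big(\mathrm{Binomial}(m,1-(p')^{1/m})\le k\big)\le\Pi_k(p)+\epsilon/2 .
\end{equation}
Define $b$ by $\Phi(b)^m=p'$, and set
\[
n=\lfloor L^{1/(40m+46)}\rfloor,\qquad D=n^{20m+23},\qquad N=2^n,\qquad\theta_i=n^{-4i-4}\quad(0\le i\le m).
\]
Asymptotic notation refers to $n\to\infty$ with $m$ and $b$ fixed. It suffices to treat attacks with $q\le2^{n/4}$ evaluations and $\|\delta\|\le n$. The network uses only the first $D$ coordinates of its input, and we ignore the others.

\begin{lemma}\label{lem:design}
For $n$ large and each $i\in[m]$, there are sets $S_{i,1},\dots,S_{i,N}\subset[D]$ such that:
\begin{enumerate}
\item[(a)] every $B\subset[D]$ with $|B|\le\theta_iD$ meets at most $2N/n^2$ of them;
\item[(b)] every $B\subset[D]$ with $|B|\ge\theta_{i-1}D/2$ is disjoint from fewer than $D$ of them.
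\end{enumerate}
\end{lemma}

\begin{proof}
Form each set from $w=n^{4i+2}$ independent uniform elements of $[D]$. By Chernoff's bound, with probability $1-o(1)$ every coordinate lies in at most $2Nw/D$ sets. This gives (a), since $w\theta_i=n^{-2}$. A set $B$ as in (b) is disjoint from a given $S_{i,a}$ with probability at most $e^{-n^2/2}\le1/N$. So it is disjoint from $D$ or more of them with probability at most $\binom NDN^{-D}\le1/D!$. There are at most $2^D$ choices of $B$.
\end{proof}

Fix such sets. Take independent standard Gaussians $\xi_{i,a,u}$, indexed by $i\in[m]$, $a\in[N]$ and $u\in\{\pm1\}^{S_{i,a}}$. For $z\in\{\pm1\}^D$ let
\[
g_i(z)=\frac1{\sqrt N}\sum_{a=1}^N\xi_{i,a,z|_{S_{i,a}}} .
\]
We say that $z$ {\em violates constraint $i$} if $g_i(z)>b$. Let $F(z)=-1$ if $z$ violates no constraint, and $F(z)=1$ otherwise. Write $z(y)$ for the vector of signs of $y_1,\dots,y_D$, counting $0$ as positive, and define
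\[
f(y)=F(z(y))\cdot\min\Big(1,\ D^2\min_{l\le D}|y_l|\Big).
\]
This function vanishes on the boundary of each orthant, so it is $D^2$-Lipschitz, and $D^2\le L$. It is piecewise linear, and hence a ReLU network \cite{ABMM}. At a kink $y$, we return $F(z(y))$ times a fixed choice of gradient for the second factor. An evaluation at $y$ thus reveals at most $F(z(y))$.

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$ over $\xi$, the function $f$ satisfies \eqref{eq:ass}.
\end{lemma}

\begin{proof}
For fixed $z$ the $g_i(z)$ are independent standard Gaussians. So the fraction of $z$ with $F(z)=-1$ has mean $p'$. Two independent uniform points $z,z'$ differ in at least $D/4$ coordinates with probability $1-o(1)$. By (b), the correlation of $g_i(z)$ and $g_i(z')$ is then between $0$ and $D/N=o(1)$. Hence the fraction has variance $o(1)$. Finally, the second factor of $f(x)$ equals $1$ with probability at least $1-1/D$.
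\end{proof}

We give the attacker more information than an evaluation would. A query $z$ {\em opens} the constraints $1,2,\dots$ in order, up to and including the first one that $z$ violates. Opening constraint $i$ reveals all $N$ variables in the sum $g_i(z)$. We treat the output $z(x+\delta)$ as the only query of an extra round $k+1$. Let $z_0=z(x)$, and call $z$ {\em $i$-close} if it differs from $z_0$ in at most $\theta_iD$ coordinates. Call constraint $i$ {\em hidden} in a given round if no $(i-1)$-close query has opened it in an earlier round.

\begin{lemma}\label{lem:hidden}
With probability $1-o(1)$ the following holds in every round and for every $i$. If constraint $i$ is hidden and $z_0$ violates it, then every $i$-close query of that round violates it.
\end{lemma}

\begin{proof}
Fix $x$ and the randomness of the attack. At any time, given what has been revealed, the remaining variables $\xi_{i,a,u}$ are independent standard Gaussians. At most $(q+1)mN$ variables are ever revealed, so with probability $1-o(1)$ they all have absolute value at most $n$.

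Condition on the history before some round. Suppose that constraint $i$ is hidden and that $z$ is an $i$-close query of this round. By (a), $\sqrt N(g_i(z)-g_i(z_0))$ is a signed sum of at most $4N/n^2$ distinct variables. An earlier query that opened constraint $i$ differs from each of $z$ and $z_0$ in at least $(\theta_{i-1}-\theta_i)D\ge\theta_{i-1}D/2$ coordinates. By (b), it revealed at most $2D$ variables of this sum. On the event above, the revealed variables therefore contribute at most $2qDn/\sqrt N\le n^{-1/4}$ to $|g_i(z)-g_i(z_0)|$.

The other variables contribute a centered Gaussian of variance at most $4/n^2$. It exceeds $n^{-1/4}$ in absolute value with probability at most $2e^{-n^{3/2}/8}$. Take a union bound over the $(q+1)m$ pairs of a query and a constraint. With probability $1-o(1)$, we get $|g_i(z)-g_i(z_0)|\le2n^{-1/4}$ in all the cases considered. With probability $1-o(1)$ we also have $|g_i(z_0)-b|>2n^{-1/4}$ for all $i$.
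\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stepslower}]
By Markov's inequality, with probability at least $1-2\theta_m$, at most $\theta_mD/2$ of the coordinates $x_1,\dots,x_D$ lie in $[-\theta_m^2,\theta_m^2]$. A perturbation of norm at most $n$ changes the sign of at most $n^2/\theta_m^4\le\theta_mD/2$ of the others. So the output is $m$-close with probability $1-o(1)$. Assume this, together with the event of Lemma \ref{lem:hidden}.

Suppose that $z_0$ violates $k+1$ constraints $v_1<\dots<v_{k+1}$. We claim that $v_t$ is hidden in round $t$, and hence in all earlier rounds. This is trivial for $t=1$. If it holds for $t\le k$, then every $v_t$-close query of the first $t$ rounds violates $v_t$, and so does not open $v_{t+1}$. Every $(v_{t+1}-1)$-close query is $v_t$-close. Thus $v_{t+1}$ is hidden in round $t+1$, which proves the claim. Taking $t=k+1$, we find that the output violates $v_{k+1}$, so $f(x+\delta)\ge0$.

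Up to an event of probability $o(1)$, the attack can therefore succeed only if $z_0$ violates at most $k$ constraints. By \eqref{eq:bin}, its success probability averaged over $\xi$ is at most $\Pi_k(p)+\epsilon/2+o(1)$. By Lemma \ref{lem:valid}, some realization of $\xi$ gives the required network.
\end{proof}

\section{Proof of Theorem \ref{thm:iso}}\label{sec:iso}
We may assume $r\le2\sqrt{2\log(2/\epsilon)}$, provided we prove the bound with error $\epsilon/2$. Indeed, at this radius $\Phi(\Phi^{-1}(p)+r)\ge1-\epsilon/2$. In this section $\eta=\kappa^{1/3}$, with $\kappa$ chosen at the end. Given a path, set $z_0=\Phi^{-1}(p)$, $s_0=1$, and for $1\le j\le J$,
\[
v_j=\frac{\one\{\phi(z_{j-1})\ge\eta\}}{\phi(z_{j-1})}\,c_j,\qquad z_j=\frac{z_{j-1}+v_j\cdot G_j}{\sqrt{1-\|v_j\|^2}},\qquad s_j=s_{j-1}\sqrt{1-\|v_j\|^2},\qquad u_j=s_{j-1}v_j .
\]
These are well defined because $\|v_j\|\le\kappa^{2/3}<1$. The vector $u_j$ depends only on $Z$ and $G_1,\dots,G_{j-1}$. By telescoping,
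\begin{equation}\label{eq:tele}
\sum_{j\le J}\|u_j\|^2+s_J^2=1,\qquad s_Jz_J=z_0+\sum_{j\le J}u_j\cdot G_j .
\end{equation}

\paragraph{The attack.} Begin with a standard path whose endpoint is $x$. For $j=1,\dots,J$ in turn, compute $u_j$ from the current path and replace $G_j$ by $G_j+ru_j$. Output the new endpoint. This is gradient ascent on $h$, with decreasing noise and adaptive step sizes. It takes $J$ steps and at most $3L^2/\kappa^4$ evaluations. By Cauchy--Schwarz and \eqref{eq:tele}, $\|\delta\|=r\|\sum_j\tau_ju_j\|\le r$.

\medskip
The next lemma concerns a standard path, with no attack. It says that the target class nearly contains an event of the form $\{W>-z_0\}$, where $W$ is standard Gaussian.

\begin{lemma}\label{lem:half}
Let $G$ be a standard path with endpoint $x$, let $\xi\sim\cN(0,1)$ be independent of $(Z,G)$, and let $W=\sum_{j\le J}u_j\cdot G_j+s_J\xi$. Then $W\sim\cN(0,1)$ and
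\[
\P(W>-z_0\text{ and }f(x)\ge0)\le9\eta .
\]
\end{lemma}

\begin{proof}
Successive conditioning and \eqref{eq:tele} give $\E\,e^{\lambda W-\lambda^2/2}=1$ for all $\lambda\in\R$, so $W$ is standard Gaussian. Let $N_j=\Phi(z_j)$. Since $z_0+W=s_J(z_J+\xi)$, the probability in the statement equals $\E[N_J\one\{f(x)\ge0\}]$.

Condition on $\cF_{j-1}$ and suppose $v_j\ne0$. As a function of the standard Gaussian $v_j\cdot G_j/\|v_j\|$, the variable $N_j$ is the image of $\one\{\,\cdot>-z_{j-1}\}$ under the Ornstein--Uhlenbeck operator with correlation $\|v_j\|$. This operator multiplies the Hermite coefficient of degree $i$ by $\|v_j\|^i$. The indicator has variance at most $1/4$, and its coefficients of degrees $0$ and $1$ are $\Phi(z_{j-1})$ and $\phi(z_{j-1})$. Hence $N$ is a martingale, and when $\phi(z_{j-1})\ge\eta$,
\[
\E\big[(\Delta N_j-c_j\cdot G_j)^2\mid\cF_{j-1}\big]\le\frac{\|v_j\|^4}4\le\frac{\kappa^2\|c_j\|^2}{4\eta^4}=\frac{\eta^2\|c_j\|^2}{4}.
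\]

Let $T$ be the first $j$ with $\phi(z_j)<\eta$, or $J$ if there is none. Then $N_J=N_T$. Since $\Phi(-|z|)\le2\phi(z)$, on $\{T<J\}$ we have $N_T\le2\eta$ or $N_T\ge1-2\eta$. Apply Lemma \ref{lem:score} with $A=\{N_T>2\eta\}$, $\alpha=\eta/2$ and $\beta=2\eta$. The complement of $A$ contributes at most $2\eta$. In total $\E[N_J\one\{f(x)\ge0\}]\le9\eta/2+4\kappa\le9\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Given $Z$ and the earlier modified increments, the $j$-th modified increment has law $\cN(ru_j,\mI_d)$. Append to the modified path a last variable with conditional law $\cN(rs_J,1)$. By \eqref{eq:tele}, the resulting law has density $e^{rW-r^2/2}$ with respect to the law of $(Z,G,\xi)$ in Lemma \ref{lem:half}. Splitting according to whether $W\le-z_0$ and using Cauchy--Schwarz, we find that the attack fails with probability
\[
\E\big[e^{rW-r^2/2}\one\{f(x)\ge0\}\big]\le\Phi(-z_0-r)+e^{r^2/2}\sqrt{9\eta}.
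\]
The last term is at most $3(2/\epsilon)^4\kappa^{1/6}$. It is at most $\epsilon/2$ for $\kappa=3^{-6}(\epsilon/2)^{30}$.
\end{proof}

\section{Proof of Theorem \ref{thm:evals}}\label{sec:evals}
Let $K=\lfloor L^2\rfloor\le d$. Since $L^2\ge1/c$, both $K$ and $d$ are large when $c$ is small. Let $\psi$ be the sawtooth function with period $1/K$ such that $\psi(t)=\min(Kt,1/K-t)$ on $[0,1/K]$. For $z\in\R^K$ define
\[
F(z)=\frac1{\sqrt K}\Big(\sum_{i=1}^Kz_i+\min_{j\le K}\sum_{i=1}^K\psi(z_i-z_j)\Big).
\]
We compute its gradient by selecting a minimizing $j$ with a fixed rule, and using left derivatives of $\psi$. This is what backpropagation does when the derivative of the ReLU at $0$ is set to $0$. In this section $e_1,e_2,\dots$ is the standard basis.

\begin{lemma}\label{lem:saw}
For every $z$ one has $0\le F(z)-K^{-1/2}\sum_iz_i\le K^{-1/2}$, and the gradient at $z$ is $\sqrt K e_j$, where $j$ is the selected minimizer. In particular $F$ is $\sqrt K$-Lipschitz.
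\end{lemma}

\begin{proof}
The first claim follows from $0\le\psi\le1/K$. The function $H(t)=\sum_i\psi(z_i-t)$ is periodic, and it is concave between consecutive points of $\bigcup_i(z_i+\mathbb Z/K)$. So the selected $z_j$ minimizes $H$ over all of $\R$. The right derivative of $H$ at $z_j$ is then nonnegative, which means that the left derivatives of $\psi$ at the $K$ points $z_i-z_j$ have a nonpositive sum. Each of them is $K$ or $-1$, so all are $-1$. The gradient is $K^{-1/2}\big(\sum_ie_i-\sum_i(e_i-e_j)\big)=\sqrt Ke_j$.
\end{proof}

Let $V$ be a uniformly random $d\times d$ orthogonal matrix with rows $v_1,\dots,v_d$. Let $f(y)=F(z)$, where $z_i$ is the projection of $v_i\cdot y$ on $[-2d,2d]$. Only $O(dK)$ teeth of $\psi$ are used, so $f$ is an $L$-Lipschitz ReLU network of polynomial size. Put $e=K^{-1/2}\sum_{i\le K}e_i\in\R^d$ and $u=V^\top e$. Then
\begin{equation}\label{eq:approx}
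|f(y)-u\cdot y|\le K^{-1/2}\qquad\text{whenever }\|y\|\le2d .
\end{equation}
Since $\Phi(-1)>0.15$ and $\P(\|x\|>d)\le1/d$, both $f$ and $-f$ satisfy \eqref{eq:ass} with $p=1/10$, for every $V$. We may assume that the attack always outputs $\|\delta\|\le r$.

\begin{lemma}\label{lem:corr}
If $c$ is small enough, then with probability at least $0.995$ over $V$, $x$ and the attack, $|u\cdot\delta|\le Cr\sqrt{q/K}$.
\end{lemma}

\begin{proof}
Fix $x$ and the randomness of the attack. We reveal $V$ on a growing subspace $S$. Given what has been revealed, $V$ acts on $S^\perp$ as a uniformly random isometry onto $(VS)^\perp$.

To answer a query $y$, first add $y$ to $S$. If $y$ was not already in $S$, this extends $VS$ by a uniformly random direction. We can generate that direction by adding a fresh standard Gaussian vector to $VS$. Now $Vy$ is known, and it determines $f(y)$ and the index $j$ of Lemma \ref{lem:saw}. Next reveal $v_j=V^\top e_j$, which determines the gradient and adds $e_j$ to $VS$. After the last query, add $\delta$ to $S$. We conclude that
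\[
V\delta=\Xi\beta+\alpha,
\]
where $\Xi$ is a $d\times(q+1)$ standard Gaussian matrix, $\beta\in\R^{q+1}$, and $\alpha$ is supported on a set $I$ of at most $q$ coordinates.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ \cite{DavSza}. Take $t=\sqrt d/4$. Since $q\le cd$, there are at most $e^{d/64}$ sets of at most $q$ rows. So with probability at least $0.999$ we have $\|\Xi\|_{\mathrm{op}}\le2\sqrt d$, and the smallest singular value of $\Xi$ remains at least $\sqrt d/2$ after deleting any such set of rows. Looking at the coordinates outside $I$ gives $\|\beta\|\le2r/\sqrt d$, and then $\|\alpha\|\le5r$. Therefore
\[
|u\cdot\delta|=|e\cdot V\delta|\le\frac{2r}{\sqrt d}\,\|\Xi^\top e\|+5r\sqrt{\frac qK}.
\]
Since $\E\|\Xi^\top e\|^2=q+1$ and $K\le d$, Markov's inequality completes the proof.
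\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evals}]
Note that $r\le d$. If $\|x\|\le d$ and the label changes, then \eqref{eq:approx} gives $|u\cdot x|\le|u\cdot\delta|+K^{-1/2}$. On the event of Lemma \ref{lem:corr}, the right-hand side is at most $C\sqrt c$. Since $u\cdot x\sim\cN(0,1)$, the success probability averaged over $V$ is at most $0.005+1/d+C\sqrt c$. This is at most $0.01$ for $c$ small, and so some $V$ gives the required network.
\end{proof}

\section{Other input distributions}\label{sec:other}
Some assumption on the inputs is needed, since two classes at a large distance from each other can be classified robustly. We record three reductions to the Gaussian case, each of which applies to Theorems \ref{thm:steps} and \ref{thm:iso}. Here \eqref{eq:ass} is assumed for $x\sim\mu$, and $f$ is differentiable $\mu$-almost everywhere. The attacker knows $\mu$, and we count only the evaluations of $f$.

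\paragraph{Generative models.} Suppose $x=\Gamma(\theta)$, where $\theta$ is standard Gaussian and $\Gamma$ is $\Lambda$-Lipschitz. Draw $\theta$ from its conditional law given $x$, and attack $f\circ\Gamma$. By the chain rule, the theorems hold with $L$ replaced by $\max(1,\Lambda L)$ and the radius multiplied by $\Lambda$. The adversarial example lies in the range of $\Gamma$.

\paragraph{The sphere, and random networks.} Let $d\ge3$, and use the same reduction with $\Gamma(\theta)=\sqrt d\,\theta/\|\theta\|$. The singularity at the origin is harmless, because Lemma \ref{lem:lin} only needs $h$ to have a square-integrable weak gradient. We have $\E\|\nabla(f\circ\Gamma)\|^2\le L^2\,\E[d/\|\theta\|^2]\le3L^2$. Also $\|\Gamma(\theta+\delta)-\Gamma(\theta)\|\le4\|\delta\|$ unless $\|\theta\|<\sqrt d/2$, an event of probability $e^{-\Omega(d)}$.

The attacks commute with rotations. So if $f$ is random with a rotation-invariant law, the same guarantees hold at every {\em fixed} $x$ of norm $\sqrt d$, less the probability that $f$ violates \eqref{eq:ass}. This is the setting of \cite{BCGT,BBC,MW}. It requires only that the first weight matrix have i.i.d.\ centered Gaussian entries, independent of the rest of the network.

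\paragraph{Log-concave measures.} Let $\mu$ have a log-concave density and satisfy the Poincar\'e inequality $\Var_\mu\,g\le\Lambda^2\,\E_\mu\|\nabla g\|^2$. If $\mu$ is isotropic, one can take $\Lambda=C\sqrt{\log(2d)}$ \cite{Klartag}. Draw $y=x+sU$ with $U\sim\cN(0,\mI_d)$ and $s^2=4\Lambda^2/(p\epsilon)$. The conditional law $\mu_y$ of $x$ given $y$ has a log-concave density with respect to $\cN(y,s^2\mI_d)$. By Caffarelli's contraction theorem \cite{Caf}, it is therefore the image of a standard Gaussian under an $s$-Lipschitz map.

It remains to check \eqref{eq:ass} for $\mu_y$. For bounded $g$, integration by parts gives $\|\nabla_x\E[g(y)\mid x]\|^2\le s^{-2}\Var(g(y)\mid x)$. By the Poincar\'e inequality, the map $g\mapsto\E[g(y)\mid x]$ has norm at most $\Lambda/s$ on centered square-integrable functions, and so does its adjoint. For $A=\{f\le-1\}$ this gives $\Var(\mu_y(A))\le\Lambda^2\mu(A)/s^2$. By Chebyshev's and Markov's inequalities, with probability at least $1-2\epsilon$ the measure $\mu_y$ satisfies \eqref{eq:ass} with parameters $p/2$ and $L/\sqrt\epsilon$. The first reduction now applies. For a fixed $p$ and any fixed success probability below $1$, it gives an attack with $O(1)$ steps, $O(1+\Lambda^2L^2)$ evaluations and radius $O(\Lambda)$.

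\end{document}
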